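# An Elementary Proof of Local Convergence for Augmented Lagrangian Methods in $C^2$-Cone Reducible Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kanzow and Steck proved that a safeguarded augmented Lagrangian method for $C^2$-cone reducible problems converges to a KKT point satisfying the second-order sufficient condition and the strict Robinson condition, provided that the penalty parameters $\rho_k$ are large enough and the subproblems are solved near that point. If the safeguard is eventually inactive, then the rate is proportional to $1/\rho_k$ and $\{\rho_k\}$ is bounded. We give a short, self-contained proof of this theorem and of the error bound behind it. We change coordinates in the slack variable so that it ranges over a cone, and then test one variational inequality with two kinds of directions. No sensitivity theory or generalized differentiation is needed.

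**Keywords.** Augmented Lagrangian method, $C^2$-cone reducible sets, slack variables, error bound, rate of convergence, strict Robinson condition.

## 1 Introduction

We study the optimization problem

$$\min\ f(x)\quad\text{s.t.}\quad G(x)\in K. \tag{P}$$

Here $f:X\to\mathbb R$ and $G:X\to H$ are of class $C^2$, the spaces $X$ and $H$ are Euclidean and finite-dimensional, and $K\subseteq H$ is nonempty, closed and convex. The sets of interest are the $C^2$-cone reducible ones (Definition 2.1). They include polyhedra, second-order cones, semidefinite cones, and their products [3, 15].

The local theory of the augmented Lagrangian method was first developed for nonlinear programming, see [2, 8]. For semidefinite programming, a rate proportional to the inverse penalty parameter $1/\rho_k$ was obtained in [16] under constraint nondegeneracy and a strong second-order condition. Kanzow and Steck [10, Thm. 4.2] treated all $C^2$-cone reducible sets, assuming only the second-order sufficient condition (SOSC) and the strict Robinson condition (SRC) at a KKT point. Their safeguarded method converges from any initial multiplier if the penalty parameters are large enough and the subproblem solutions are taken near the primal solution. If the safeguard is eventually inactive, then the rate is proportional to $1/\rho_k$ and the penalty parameters are bounded.

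Most of the difficulty in this theorem lies in a primal-dual error bound. In [10], that bound is assembled from the isolated calmness theorem of Ding, Sun and Zhang [7, Thm. 24], an equivalence theorem from [11], and results on multipliers from [3]. The theory in [7] rests in turn on a graphical derivative criterion, the directional derivative of the projection onto $K$, and an exact formula for the curvature term in SOSC. Later approaches to such bounds use graphical derivatives of normal cone mappings [12, 14] or parabolic regularity [13]. Later analyses of the method [5, 9, 17] also draw on second-order variational analysis. They cover situations that we do not consider, such as nonunique multipliers or composite objectives.

Our purpose is to prove the full theorem of Kanzow and Steck, together with its error bound, from the inverse function theorem, Taylor's formula and basic convex analysis. We are not aware of an earlier proof at this level. We write the constraint as $G(x)=y$, $y\in K$, and parametrize $y$ by the tangent cone to $K$. The multiplier belongs to the equation $G(x)=y$, so this substitution changes neither the multiplier nor the penalty term. Stationarity becomes a variational inequality on a cone whose vertex is the solution. Testing it with finitely many directions supplied by SRC bounds the dual error, and testing it with the direction towards the vertex bounds the primal error. The residual that appears is exactly the quantity used in the penalty update, so the convergence theorem follows in a few lines.

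The individual ideas have precedents. Reduction to the vertex of a cone is taken from [3, Sec. 3.4.4] and [15], and slack variables are the standard way to derive augmented Lagrangians [2]. Lemma 2.6 adapts the Finsler–Debreu argument [6]. Estimating the multiplier by a strict qualification condition and the primal variable by a second-order condition is the pattern of classical stability theory [3, Sec. 4.4], and of Brezzi's theory for linear saddle point problems [4]. Quadratic growth is used to solve the subproblems in [8, 9], and the absorption step in Lemma 4.1(b) follows [10]. Our contribution is to combine these ideas in the slack variable, where they suffice for the whole proof.

Section 2 introduces the assumptions and proves the error bound. Section 3 describes the method, and Section 4 proves its convergence. Section 5 makes the change of coordinates explicit for semidefinite and second-order cone constraints, and Section 6 concludes.

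**Notation.** All norms are Euclidean, and $B_r(x)$ is the closed ball of radius $r$ about $x$. Primes denote derivatives; for Lagrange functions they refer to $x$. We write $P_K$ for the projection onto $K$ and $d_K$ for the distance to $K$.

## 2 Preliminaries

The *tangent cone* $\mathcal T_S(y)$ to a set $S$ at $y\in S$ consists of all limits of quotients $(y^k-y)/t_k$ with $y^k\in S$ and $t_k\downarrow0$. The *normal cone* to $K$ at $y\in K$ is

$$\mathcal N_K(y):=\{\lambda\in H:\langle\lambda,p-y\rangle\le0\ \text{ for all }p\in K\}.$$

We use the following textbook facts [1].

- The cone $\mathcal T_K(y)$ is closed and convex, and $\langle\lambda,v\rangle\le0$ for all $\lambda\in\mathcal N_K(y)$ and $v\in\mathcal T_K(y)$.
- The mapping $P_K$ is nonexpansive, and $p-P_K(p)\in\mathcal N_K(P_K(p))$ for all $p\in H$.
- The function $\frac12d_K^2$ is continuously differentiable with gradient $I-P_K$.

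**Definition 2.1.** The set $K$ is *$C^2$-cone reducible at $\bar y\in K$* if, for all $y$ near $\bar y$,
$$y\in K\iff\Xi(y)\in C,$$
where $C$ is a pointed closed convex cone in a finite-dimensional space, and $\Xi$ is a $C^2$ mapping from a neighborhood of $\bar y$ into that space with $\Xi(\bar y)=0$ and $\Xi'(\bar y)$ surjective.

This property enters our proof only through the next lemma.

**Lemma 2.2.** *Let $K$ be $C^2$-cone reducible at $\bar y$. Then there is a $C^2$ diffeomorphism $\Phi$ from an open neighborhood $W$ of $0\in H$ onto an open neighborhood of $\bar y$ such that*

$$\Phi(0)=\bar y,\qquad\Phi'(0)=I,\qquad\Phi(v)\in K\iff v\in\mathcal T_K(\bar y)\quad(v\in W). \tag{1}$$

*Proof.* Let $J:=\Xi'(\bar y)$, let $E$ be a linear right inverse of $J$, and put
$$\Psi(y):=y-\bar y+E\big(\Xi(y)-J(y-\bar y)\big).$$
Then $\Psi(\bar y)=0$, $\Psi'(\bar y)=I$ and $J\Psi=\Xi$. By the inverse function theorem, $\Psi$ has a local $C^2$ inverse $\Phi$. For small $v$, we have $\Phi(v)\in K$ if and only if $v\in T:=J^{-1}(C)$. Since $\Phi'(0)=\Psi'(\bar y)=I$, this gives $\mathcal T_K(\bar y)=\mathcal T_T(0)$. Finally, $\mathcal T_T(0)=T$ because $T$ is a closed cone. □

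### 2.1 KKT Conditions and the Strict Robinson Condition

The Lagrange function of (P) is $\mathcal L(x,\lambda):=f(x)+\langle\lambda,G(x)\rangle$.

**Definition 2.3.** For a feasible point $\bar x$, let $\mathcal M(\bar x)$ be the set of all $\lambda\in\mathcal N_K(G(\bar x))$ with $\mathcal L'(\bar x,\lambda)=0$. If $\bar\lambda\in\mathcal M(\bar x)$, then $(\bar x,\bar\lambda)$ is a *KKT point*. It satisfies the *strict Robinson condition (SRC)* if

$$G'(\bar x)X+\big(\mathcal T_K(G(\bar x))\cap\bar\lambda^\perp\big)=H. \tag{2}$$

The following consequence is well known [3, Prop. 4.50].

**Lemma 2.4.** *If a KKT point $(\bar x,\bar\lambda)$ satisfies SRC, then $\mathcal M(\bar x)=\{\bar\lambda\}$.*

*Proof.* Given $\lambda\in\mathcal M(\bar x)$, write $\lambda-\bar\lambda=G'(\bar x)d+v$ according to (2). Since $\mathcal L'(\bar x,\lambda)=\mathcal L'(\bar x,\bar\lambda)$, the vector $\lambda-\bar\lambda$ is orthogonal to $G'(\bar x)d$. Hence $\|\lambda-\bar\lambda\|^2=\langle\lambda-\bar\lambda,v\rangle=\langle\lambda,v\rangle\le0$. □

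### 2.2 The Second-Order Condition and the Error Bound

Let $\sigma(\lambda,S):=\sup_{\xi\in S}\langle\lambda,\xi\rangle$. The *second-order tangent set* and the *critical cone* are

$$\mathcal T^2_K(y,v):=\{\xi\in H:d_K(y+tv+\tfrac12t^2\xi)=o(t^2)\text{ as }t\downarrow0\},$$
$$\mathcal C(\bar x):=\{d\in X:G'(\bar x)d\in\mathcal T_K(G(\bar x)),\ f'(\bar x)d\le0\}.$$

**Definition 2.5.** A KKT point $(\bar x,\bar\lambda)$ satisfies the *second-order sufficient condition (SOSC)* if $K$ is $C^2$-cone reducible at $G(\bar x)$ and

$$\sup_{\lambda\in\mathcal M(\bar x)}\Big\{\mathcal L''(\bar x,\lambda)(d,d)-\sigma\big(\lambda,\mathcal T_K^2(G(\bar x),G'(\bar x)d)\big)\Big\}>0\quad\text{for all }d\in\mathcal C(\bar x)\setminus\{0\}. \tag{3}$$

From now on, $(\bar x,\bar\lambda)$ is a KKT point satisfying SOSC and SRC. Put $\bar y:=G(\bar x)$ and $T:=\mathcal T_K(\bar y)$, and take $\Phi$ from Lemma 2.2. We describe pairs $(x,y)$ near $(\bar x,\bar y)$ by the *coordinates* $z=(d,v)$, where
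$$x=\bar x+d,\qquad y=\Phi(v).$$
The condition $y\in K$ then says that $z$ belongs to the closed convex cone $D:=X\times T$. The slack constraint $G(x)-y=0$ and its Lagrange function give rise to the $C^2$ functions

$$h(z):=G(\bar x+d)-\Phi(v),\qquad\ell(z):=f(\bar x+d)-f(\bar x)+\langle\bar\lambda,h(z)\rangle. \tag{4}$$

Both vanish at $0$. Using (1) and $\mathcal L'(\bar x,\bar\lambda)=0$, we find

$$\begin{gathered}h'(0)z=G'(\bar x)d-v,\qquad\ell'(0)z=-\langle\bar\lambda,v\rangle,\\ \ell''(0)(z,z)=\mathcal L''(\bar x,\bar\lambda)(d,d)-\langle\bar\lambda,\Phi''(0)(v,v)\rangle.\end{gathered} \tag{5}$$

In particular, $\ell'(0)z\ge0$ for all $z\in D$.

**Lemma 2.6.** *Under SOSC and SRC, there are $a,\beta>0$ such that all sufficiently small $z\in D$ satisfy*

$$\ell'(z)z+\beta\|h(z)\|^2\ge2a\|z\|^2, \tag{6}$$
$$2\ell(z)+\beta\|h(z)\|^2\ge a\|z\|^2. \tag{7}$$

*Proof.* Taylor's formula gives $2\ell(z)=\ell'(z)z+\ell'(0)z+o(\|z\|^2)$. Since $\ell'(0)z\ge0$, inequality (7) follows from (6).

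Suppose that (6) fails for every choice of constants. Then there are $z^k\in D$ with $0<t_k:=\|z^k\|\to0$ and
$$\ell'(z^k)z^k+k\|h(z^k)\|^2<t_k^2/k.$$
Passing to a subsequence, we may assume that $z^k/t_k\to z=(d,v)\in D$, where $\|z\|=1$. Expanding $\ell'$ at $0$ and dividing by $t_k^2$ yields

$$\frac{\ell'(0)z^k}{t_k^2}+k\,\frac{\|h(z^k)\|^2}{t_k^2}+\ell''(0)(z,z)\le o(1).$$

The first two terms are nonnegative. Hence both are bounded, and $\ell''(0)(z,z)\le0$. Their boundedness gives
$$\ell'(0)z=\lim_{k\to\infty}\frac{\ell'(0)z^k}{t_k}=0,\qquad h'(0)z=\lim_{k\to\infty}\frac{h(z^k)}{t_k}=0.$$
By (5), we have $G'(\bar x)d=v\in T$ and $f'(\bar x)d=-\langle\bar\lambda,v\rangle=0$. Also $d\ne0$, since otherwise $z=0$. Thus $d\in\mathcal C(\bar x)\setminus\{0\}$.

For small $t\ge0$, the point $\Phi(tv)=\bar y+tv+\frac12t^2\Phi''(0)(v,v)+o(t^2)$ lies in $K$. Therefore $\Phi''(0)(v,v)\in\mathcal T_K^2(\bar y,v)$. Now (5), (3) and Lemma 2.4 imply
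$$\ell''(0)(z,z)\ge\mathcal L''(\bar x,\bar\lambda)(d,d)-\sigma\big(\bar\lambda,\mathcal T_K^2(\bar y,v)\big)>0,$$
which is a contradiction. □

We can now prove the error bound. It places no restriction on the size of $\lambda$.

**Theorem 2.7.** *Suppose that SOSC and SRC hold at the KKT point $(\bar x,\bar\lambda)$. Then there are $c,\delta>0$ such that*

$$\|x-\bar x\|+\|\lambda-\bar\lambda\|\le c\,\big(\|\mathcal L'(x,\lambda)\|+\|G(x)-y\|\big) \tag{8}$$

*for all $x\in B_\delta(\bar x)$, $y\in K\cap B_\delta(\bar y)$ and $\lambda\in\mathcal N_K(y)$.*

*Proof.* Let $z=(d,v)\in D$ be the coordinates of $(x,y)$, and put
$$\eta:=\lambda-\bar\lambda,\qquad s:=\|\mathcal L'(x,\lambda)\|+\|h(z)\|.$$
We can make $\|z\|$ as small as we like by decreasing $\delta$. The constants $c_1,c_2,c_3$ below do not depend on $(x,y,\lambda)$ and remain valid when $\delta$ is decreased.

Let $q=(q_1,q_2)$ be any vector with $z+q\in D$. Since $T$ is convex, $\Phi(v+tq_2)\in K$ for small $t\ge0$. Thus $\langle\lambda,\Phi(v+tq_2)-\Phi(v)\rangle\le0$, and so $\langle\lambda,\Phi'(v)q_2\rangle\le0$. This gives the variational inequality

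$$\ell'(z)q+\langle\eta,h'(z)q\rangle=\mathcal L'(x,\lambda)q_1-\langle\lambda,\Phi'(v)q_2\rangle\ge-s\|q\|. \tag{9}$$

Because $D$ is a convex cone, (9) applies to every $q\in D$ and to $q=-z$.

*The dual estimate.* Fix $e\in H$. By SRC, $e=G'(\bar x)d_e+v_e$ for some $d_e\in X$ and $v_e\in T\cap\bar\lambda^\perp$. By (5), the vector $q:=(-d_e,v_e)\in D$ satisfies $\ell'(0)q=0$ and $h'(0)q=-e$. Hence
$$\ell'(z)q=O(\|z\|),\qquad h'(z)q=-e+O(\|z\|).$$
So (9) bounds $\langle\eta,e\rangle$ from above by a constant multiple of $s+\|z\|+\|z\|\|\eta\|$. Letting $e$ run through a fixed orthonormal basis of $H$ and its negatives, we obtain $\|\eta\|\le c_1(s+\|z\|+\|z\|\|\eta\|)$. Once $c_1\|z\|\le\frac12$, it follows that

$$\|\eta\|\le2c_1(s+\|z\|). \tag{10}$$

*The primal estimate.* Taking $q=-z$ in (9) gives $\ell'(z)z\le s\|z\|+\|\eta\|\,\|h'(z)z\|$. By Taylor's formula, $h'(z)z=h(z)+O(\|z\|^2)$, so $\|h'(z)z\|\le s+c_2\|z\|^2$. Together with (6) and (10), this yields

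$$2a\|z\|^2\le\beta s^2+s\|z\|+2c_1(s+\|z\|)(s+c_2\|z\|^2).$$

The only term on the right without a factor $s$ is $2c_1c_2\|z\|^3$, which is at most $a\|z\|^2$ for small $\delta$. Consequently $\|z\|^2\le c_3s(s+\|z\|)$. Hence $\|z\|\le s$ or $\|z\|\le2c_3s$. Since $\|x-\bar x\|\le\|z\|$, this and (10) prove (8). □

The error bound of [10, Thm. 2.7] is stated for the residual
$$R(x,\lambda):=\|\mathcal L'(x,\lambda)\|+\|G(x)-P_K(G(x)+\lambda)\|.$$
We do not need it below, but it follows by a standard shift of the multiplier, as in the proof of [12, Thm. 3.1].

**Corollary 2.8.** *Under SOSC and SRC, there is $c'>0$ such that $\|x-\bar x\|+\|\lambda-\bar\lambda\|\le c'R(x,\lambda)$ whenever $\|x-\bar x\|$ and $R(x,\lambda)$ are sufficiently small.*

*Proof.* Put $y:=P_K(G(x)+\lambda)$ and $u:=G(x)-y$. Then $\lambda+u\in\mathcal N_K(y)$ and $\|u\|\le R(x,\lambda)$. In particular, $y$ is close to $\bar y$. Applying (8) to $(x,y,\lambda+u)$ gives
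$$\|x-\bar x\|+\|\lambda-\bar\lambda\|\le\|u\|+c\big(\|\mathcal L'(x,\lambda)\|+\|G'(x)\|\|u\|+\|u\|\big),$$
and $G'$ is bounded near $\bar x$. □

## 3 The Augmented Lagrangian Method

For $\rho>0$, the augmented Lagrangian of (P) is
$$\mathcal L_\rho(x,w):=f(x)+\frac\rho2\,d_K^2\Big(G(x)+\frac w\rho\Big).$$
With each triple $(x,w,\rho)$ we associate a slack, a constraint residual and an updated multiplier:

$$y:=P_K\Big(G(x)+\frac w\rho\Big),\qquad u:=G(x)-y,\qquad\lambda:=w+\rho u. \tag{11}$$

We also set $V(x,w,\rho):=\|u\|$. Since $\lambda=\rho\,(G(x)+w/\rho-y)$, the facts on projections from Section 2 show that

$$\lambda\in\mathcal N_K(y),\qquad\mathcal L_\rho'(x,w)=\mathcal L'(x,\lambda),\qquad\|y-\bar y\|\le\|G(x)-\bar y\|+\frac{\|w\|}\rho. \tag{12}$$

The method below is [10, Alg. 3.1]. We omit the stopping test and admit any stationary point of the subproblem.

**Algorithm 3.1.** Fix a starting point $(x^0,\lambda^0)$, a nonempty bounded set $B\subseteq H$, and parameters $\rho_0>0$, $\gamma>1$, $\tau\in(0,1)$. For $k=0,1,2,\dots$, perform the following steps.

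(S.1) Select $w^k\in B$ and find $x^{k+1}$ with $\mathcal L_{\rho_k}'(x^{k+1},w^k)=0$, for instance a local minimizer of $\mathcal L_{\rho_k}(\cdot,w^k)$.

(S.2) Let $\lambda^{k+1}$ be the multiplier that (11) associates with $(x^{k+1},w^k,\rho_k)$, and put $V_{k+1}:=V(x^{k+1},w^k,\rho_k)$.

(S.3) Keep $\rho_{k+1}:=\rho_k$ if $k=0$ or
$$V_{k+1}\le\tau V_k. \tag{13}$$
In all other cases, put $\rho_{k+1}:=\gamma\rho_k$.

The safeguard is called *inactive* at step $k$ if $w^k=\lambda^k$.

## 4 Local Convergence Analysis

We first consider a single subproblem. Part (a) of the following lemma shows that it has a local minimizer near $\bar x$. Part (b) contains the two inequalities from which the convergence theorem follows.

**Lemma 4.1.** *Suppose that SOSC and SRC hold at the KKT point $(\bar x,\bar\lambda)$, and let $B\subseteq H$ be bounded. Then there are $r,\bar\rho,c>0$ with the following properties for all $\rho\ge\bar\rho$ and $w\in B$.*

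*(a) The minimizers of $\mathcal L_\rho(\cdot,w)$ over $B_r(\bar x)$ exist and are interior points of this ball. They tend to $\bar x$ as $\rho\to\infty$, uniformly in $w\in B$.*

*(b) If $x\in B_r(\bar x)$ satisfies $\mathcal L_\rho'(x,w)=0$, and $\lambda$ is given by (11), then*

$$\|x-\bar x\|+\|\lambda-\bar\lambda\|\le c\,V(x,w,\rho),\qquad V(x,w,\rho)\le\frac2\rho\,\|w-\bar\lambda\|. \tag{14}$$

*Proof.* Take $a,\beta$ from Lemma 2.6 and $c,\delta$ from Theorem 2.7. Decrease $\delta$ so that (7) holds for the coordinates of all pairs in $B_\delta(\bar x)\times(K\cap B_\delta(\bar y))$. By the last relation in (12), we can choose $r\in(0,\delta]$ and $\bar\rho>\max\{2c,\beta\}$ such that $y\in B_\delta(\bar y)$ whenever $x\in B_r(\bar x)$, $w\in B$ and $\rho\ge\bar\rho$.

(a) Minimizers exist by compactness. Let $x$ be one, define $y$ and $u$ by (11), and let $z$ be the coordinates of $(x,y)$, so that $h(z)=u$. Since $G(\bar x)\in K$,
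$$f(x)+\frac\rho2\Big\|u+\frac w\rho\Big\|^2=\mathcal L_\rho(x,w)\le\mathcal L_\rho(\bar x,w)\le f(\bar x)+\frac{\|w\|^2}{2\rho}.$$
Expanding the square and using (4) and (7), we obtain
$$\begin{aligned}0&\ge2\ell(z)+2\langle w-\bar\lambda,u\rangle+\rho\|u\|^2\\&\ge a\|z\|^2+2\langle w-\bar\lambda,u\rangle+(\rho-\beta)\|u\|^2\\&\ge a\|x-\bar x\|^2-\frac{\|w-\bar\lambda\|^2}{\rho-\beta}.\end{aligned}$$
As $B$ is bounded, this proves the uniform convergence. After increasing $\bar\rho$, it also gives $\|x-\bar x\|<r$.

(b) By (12), we have $\lambda\in\mathcal N_K(y)$ and $\mathcal L'(x,\lambda)=0$. So the first inequality in (14) is (8). It implies
$$\rho\|u\|=\|\lambda-w\|\le\|\lambda-\bar\lambda\|+\|w-\bar\lambda\|\le c\|u\|+\|w-\bar\lambda\|.$$
The second inequality follows because $c\le\rho/2$. □

**Theorem 4.2.** *Suppose that SOSC and SRC hold at the KKT point $(\bar x,\bar\lambda)$, and take $r,\bar\rho,c$ from Lemma 4.1. Assume that the iterates of Algorithm 3.1 satisfy $\rho_k\ge\bar\rho$ and $x^{k+1}\in B_r(\bar x)$ for all large $k$. Then $(x^k,\lambda^k)\to(\bar x,\bar\lambda)$.*

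*If also $w^k=\lambda^k$ for all large $k$, then $\{\rho_k\}$ is bounded and, for all large $k$,*

$$\|x^{k+1}-\bar x\|+\|\lambda^{k+1}-\bar\lambda\|\le\frac{2c}{\rho_k}\|\lambda^k-\bar\lambda\|\le\frac{2c}{\rho_k}\big(\|x^k-\bar x\|+\|\lambda^k-\bar\lambda\|\big). \tag{15}$$

*Proof.* Put $e_k:=\|x^k-\bar x\|+\|\lambda^k-\bar\lambda\|$. For large $k$, Lemma 4.1(b) gives

$$e_{k+1}\le cV_{k+1},\qquad V_{k+1}\le\frac2{\rho_k}\|w^k-\bar\lambda\|. \tag{16}$$

The sequence $\{\rho_k\}$ is eventually constant or tends to infinity. In the first case, (13) holds for all large $k$, so $V_k\to0$. In the second case, $V_k\to0$ by (16) and the boundedness of $B$. Hence $e_k\to0$ in both cases.

Now let $w^k=\lambda^k$ for large $k$. Then (15) is immediate from (16). Applying the two inequalities in the opposite order gives
$$V_{k+1}\le\frac2{\rho_k}\,e_k\le\frac{2c}{\rho_k}\,V_k$$
for large $k$. If $\rho_k\to\infty$, then (13) would therefore hold for all large $k$, and $\{\rho_k\}$ would be eventually constant. This contradiction shows that $\{\rho_k\}$ is bounded. □

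**Remark 4.3.** (a) Theorem 4.2 contains [10, Thm. 4.2]. There, $x^{k+1}$ is assumed to come from a family of local minimizers of $\mathcal L_\rho(\cdot,w)$ that tend to $\bar x$ as $\rho\to\infty$, uniformly in $w\in B$. The members of any such family are stationary points and lie in $B_r(\bar x)$ for large $\rho$. Our hypothesis thus holds after increasing $\bar\rho$. Lemma 4.1(a) shows that such a family exists under the assumptions of the theorem. (The existence lemma in [10] does not require SRC, but the theorem does.)

(b) As in the proof in [10], the boundedness of $\{\rho_k\}$ uses $w^k=\lambda^k$. This hypothesis cannot simply be dropped. For the problem $\min x$ s.t. $x=0$ with $w^k\equiv0$, SOSC and SRC hold and $V_{k+1}=1/\rho_k$. So (13) fails whenever $\rho_k=\rho_{k-1}$, and $\rho_k\to\infty$.

## 5 Applications

For the usual constraint classes, the mapping $\Phi$ in (1) can be written down. If $K$ is polyhedral, then $\Phi(v)=\bar y+v$. For a Cartesian product, one works factor by factor. With the two cases below, Theorem 4.2 specializes to [10, Thms. 5.1 and 5.2].

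### 5.1 Semidefinite Programming

Let $K$ be the cone of negative semidefinite matrices in the space of symmetric matrices. In a suitable orthonormal basis, $\bar y=\operatorname{diag}(\Lambda,0)$ with $\Lambda$ negative definite. Partition $v$ accordingly and put

$$\Phi(v):=\bar y+v+\operatorname{diag}\big(0,\ v_{12}^T(\Lambda+v_{11})^{-1}v_{12}\big).$$

For small $v$, the upper left block of $\Phi(v)$ is negative definite, and its Schur complement is $v_{22}$. Hence (1) holds with $T=\{v:v_{22}\preceq0\}$. The multiplier has the form $\bar\lambda=\operatorname{diag}(0,\Gamma)$, so
$$\langle\bar\lambda,\Phi''(0)(v,v)\rangle=2\langle\bar\lambda,v\,\bar y^\dagger v\rangle,$$
where $\bar y^\dagger$ is the pseudoinverse. Thus (5) reproduces the familiar curvature term of semidefinite programming.

### 5.2 Second-Order Cone Programming

Let $K=\{(y_0,\hat y)\in\mathbb R\times\mathbb R^m:y_0\ge\|\hat y\|\}$. At the vertex and at interior points, we can take $\Phi(v)=\bar y+v$. At a point $\bar y=(\|p\|,p)$ with $p\ne0$, the mapping

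$$\Phi(v_0,\hat v):=\Big(\|p+\hat v\|+v_0-\frac{\langle p,\hat v\rangle}{\|p\|},\ p+\hat v\Big)$$

satisfies (1) with $T=\{(v_0,\hat v):v_0\ge\langle p,\hat v\rangle/\|p\|\}$.

## 6 Final Remarks

We have reproved the local convergence theorem of Kanzow and Steck under its original assumptions, including the error bound and the local solvability of the subproblems. Each assumption has a visible role. Reducibility turns the range of the slack variable into a cone, SRC identifies the multiplier and supplies the test directions that control it, and SOSC gives the coercivity estimate (6).

Three features keep the argument short. The curvature term is handled by exhibiting one element of the second-order tangent set, so that set is never computed. Inequality (9) is affine in the multiplier error, so no preliminary proof that the multipliers are bounded or convergent is required. Finally, the error is measured by the algorithm's own quantity $V$, so convergence, the rate, and the boundedness of the penalty parameters all follow from the two inequalities in (16).
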